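# Noisy Feature Matching: Provable Domain Generalization from Two Environments with Plain SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature matching methods such as CORAL add a penalty to the training loss and run stochastic gradient descent (SGD) on the sum. Existing theory does not cover this procedure. The logarithmic environment bound of Chen et al. (2021) needs orthonormal features, a separate matching stage, a sequence of exact solves and infinite data. We show that in their model the end-to-end objective is in fact defective. With a number of environments up to a constant fraction of the spurious dimension, there are instances on which every local minimizer has test error above 99%, for every width and penalty weight. Nevertheless, SGD on this objective, with unbiased gradients and a batch size in an explicit window, learns the optimal invariant predictor from **two** environments in polynomial time. The cause is the sampling noise in the penalty. More generally, we prove that SGD follows the trajectory of an oracle whose inputs have had the spurious features deleted. This holds for non-Gaussian data and any smooth network above the matched layer. For Gaussian spurious noise, it extends to matching after the nonlinearities of a deep network.

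## 1 Introduction

A model trained on a few environments is often deployed in others, where correlations that held during training may disappear or reverse. Feature matching guards against this by penalizing differences between the feature distributions of the training environments (Long et al., 2015; Sun and Saenko, 2016). Its simplest form, CORAL, compares covariances and is among the stronger methods in controlled comparisons (Gulrajani and Lopez-Paz, 2021).

Such methods are judged in theory by their *environment complexity*, the number of training environments needed to learn an invariant predictor. For Invariant Risk Minimization (Arjovsky et al., 2019), this number is linear in the spurious dimension $d_s$ (Rosenfeld et al., 2021). Chen et al. (2021) obtained a logarithmic bound for Iterative Feature Matching (IFM), with the goal of justifying the matching algorithms used in practice. They list three differences between IFM and CORAL: IFM keeps its featurizer orthonormal, it separates matching from supervised learning, and it works in rounds on disjoint sets of environments. Their analysis also assumes infinite samples and an exact solver for each round. Whether ordinary end-to-end training has sublinear environment complexity was left open.

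We show that the answer depends on the optimizer.

1. **SGD needs two environments.** In the model of Chen et al., minibatch SGD on the logistic loss plus the CORAL penalty learns the optimal invariant predictor with polynomially many steps and samples (Theorem 4.1). It works at every width and from any initialization. It uses no constraints, no stages and no knowledge of the invariant dimension.
2. **The objective needs $\Omega(d_s)$ environments.** With fewer, all of its second-order stationary points can be far worse than chance (Theorem 4.5).
3. **The effect is general.** SGD reproduces training on the invariant features alone, for non-Gaussian data and arbitrary smooth heads (Theorem 4.2). Versions hold for matching inside deep networks (Theorem 4.3) and for risk extrapolation (Corollary 4.4).

The idea is geometric. The featurizers that match two environments form a cone, and almost all of this cone is spurious. The invariant featurizers form its vertex, where both the discrepancy and its derivative vanish. The penalty cannot distinguish the vertex from the rest of the cone, but its minibatch noise can, because the leading noise term is proportional to that derivative. We construct a potential function showing that this noise pulls the iterates to the vertex and then leaves them free to move along it.

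### 1.1 Additional related works

**Spectral methods.** It is known that two environments identify the invariant subspace. One can compute the kernel of a difference of covariances (Chen et al., 2021, Appendix C; Wang et al., 2022, 2023), and the causal Dantzig (Rothenhäusler et al., 2019) is a counterpart for regression. Chen et al. set their spectral algorithm aside as too closely tied to the data model. We prove that generic training finds the same subspace without being told to look for it.

**Implicit regularization by noise.** That noise in the residuals drives SGD toward flat minimizers is due to Blanc et al. (2020), and was developed by Damian et al. (2021) and Li et al. (2022). HaoChen et al. (2021) and Pillaud-Vivien et al. (2022) analyze its sparsifying effect in quadratic parametrizations, and Chen, Kunin et al. (2023) study attraction to sets on which the noise vanishes. Our mechanism belongs to this family. Here the noise comes from estimating a penalty, the target is the singular locus of the zero set, and a supervised loss pulls away from that target throughout training.

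**Optimization and invariance.** Flatness (Cha et al., 2021), gradient alignment (Shi et al., 2022) and their combination (Ballas and Diou, 2026) have been proposed as aids to domain generalization. The closest result in spirit is that of Xu et al. (2024), who show that SGD learns an invariant component in matrix sensing when successive batches come from freshly drawn environments. Our two environments are fixed, and the only randomness is sampling within them.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The standard normal distribution function is $\Phi$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

### 2.1 Domain generalization

An environment $e$ is a distribution of $(X,Y)\in\mathbb R^d\times\mathcal Y$, with expectation $\mathbb E_e$. The label set $\mathcal Y$ is finite. A network has a first layer $U\in\mathbb R^{k\times d}$ and further parameters $\phi$, and we put $\theta=(U,\phi)$. Its training risk is

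$$\mathcal R(\theta)=\frac1E\sum_{e=1}^E\mathbb E_e\,\ell(UX,Y,\phi)+\frac\omega2|U|^2,$$

where $\ell\ge0$ is smooth and $\omega\ge0$ is an optional weight decay. Except in the lower bound, $E=2$.

The *logistic model* has $\mathcal Y=\{\pm1\}$, a fixed unit vector $a\in\mathbb R^k$, and $\ell=\log(1+e^{-Ya^\top UX})$. It predicts $\operatorname{sgn}(a^\top UX)$.

### 2.2 Matching objectives

A matching objective has the form

$$\mathcal R(\theta)+\frac\lambda2|g(\theta)|^2,\tag{2.1}$$

where the discrepancy $g$ is the expectation of a random function $\gamma$ computed from a few examples.

**CORAL.** Let $C_{e,y}=\operatorname{Cov}_e(X\mid Y=y)$ and $\Delta_y=C_{1,y}-C_{2,y}$. Then $g=(U\Delta_yU^\top)_{y\in\mathcal Y}$. To obtain $\gamma$, replace each $C_{e,y}$ by $\frac12(X-X')(X-X')^\top$, using two fresh examples of class $y$ from environment $e$.

**General moments.** For a vector of statistics $F(UX,Y,\phi)$, such as moments of hidden layers, let $g=\mathbb E_1F-\mathbb E_2F$. Here $\gamma$ uses one independent example from each environment.

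## 3 Problem setup

**Assumption 3.1 (Latent model).** The input is $X=S_1Z_1+S_2Z_2$, where $Z_1\in\mathbb R^r$, $Z_2\in\mathbb R^{d_s}$ and $S=[S_1,S_2]$ is invertible. The law of $(Z_1,Y)$ is the same in all environments. In the training environments, $Z_1$ and $Z_2$ are independent given $Y$.

The model of Chen et al. is the following special case.

**Assumption 3.2 (Smoothed Gaussian model).** The label is uniform on $\{\pm1\}$, and

$$Z_1\mid Y\sim N(Y\mu_1,\Sigma_1),\qquad Z_2\mid Y\sim N(Y\mu_2^e,\Sigma_2^e),\qquad \Sigma_2^e=\overline\Sigma{}_2^e+G_eG_e^\top .$$

Here $d_s\ge2$, the matrices $\overline\Sigma{}_2^e\succeq0$ are arbitrary, and the $G_e$ are independent $d_s\times d_s$ standard Gaussian matrices. The *flipped* test environments replace $\mu_2^e$ by $-\mu_2^e$.

Let $P$ be the orthogonal projection onto $\operatorname{range}(S_2)^\perp$. Then $PX=PS_1Z_1$ carries exactly the invariant features, and $P\Delta_y=0$. Split the parameters orthogonally as $\theta=(u,v)$, where

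$$u=(UP,\phi),\qquad v=V=U(I-P).$$

The learner does not know this splitting. A network with $v=0$ has the same risk in every environment.

The *oracle* knows $P$. It runs gradient flow on $\mathcal R_0(u)=\mathcal R(u,0)$, which amounts to training on the cleaned inputs $PX$:

$$\dot u^\circ=-\nabla\mathcal R_0(u^\circ),\qquad u^\circ(0)=u_0 .$$

Throughout, $\tau\ge1$ is a time horizon and $0<\epsilon\le1/2$. The *oracle path* is $\{(u^\circ(s),0):0\le s\le\tau\}$.

## 4 Main results

### 4.1 Stochastic feature matching

> **Algorithm 1 (SGD on a matching objective).**
> **Require:** initial point $\theta_0$, step size $\eta$, penalty weight $\lambda$, batch size $B$.
> For $t=0,1,2,\dots$, using fresh samples:
> 1. Form two independent estimates $\hat g,\hat g'$, each an average of $B$ independent copies of $\gamma$.
> 2. Form an unbiased stochastic gradient $s_t$ of $\mathcal R$ at $\theta_t$.
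> 3. Set $\theta_{t+1}=\theta_t-\eta\big(s_t+\frac\lambda2\nabla\langle\hat g,\hat g'\rangle(\theta_t)\big)$.

The update is an unbiased stochastic gradient of (2.1). Multiplying independent estimates is the standard way to achieve this for a squared penalty (Gretton et al., 2012; Arjovsky et al., 2019).

Call $(\eta,\lambda,B)$ **$N$-admissible** if

$$NB\le\eta\lambda^2\le B^2/N\qquad\text{and}\qquad\eta\lambda\le B^{-C_0},\tag{4.1}$$

where $C_0$ is an absolute constant fixed in Lemma A.2. For integer $N$, one example is $B=N^2$, $\lambda=N^{2C_0+3}$ and $\eta=N^{-4C_0-3}$.

**Theorem 4.1 (SGD upper bound).** *Consider the logistic model with $\omega=0$ and the CORAL penalty, under Assumption 3.2 with two environments. Let $\Lambda\ge2$ bound*

$$d,\quad k,\quad |U_0|,\quad \|S^{\pm1}\|,\quad \|\Sigma_1^{\pm1}\|,\quad |\mu_1|^{\pm1},\quad |\mu_2^e|,\quad \|\overline\Sigma{}_2^e\|.$$

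*There are $\eta^{-1},\lambda,B,T\le(\Lambda/\epsilon)^C$, depending only on $\Lambda$ and $\epsilon$, for which the following holds with probability at least $1-\epsilon$ over the $G_e$ and the samples. The 0-1 error of the last iterate $U_T$ exceeds that of the optimal invariant predictor by at most $\epsilon$, simultaneously in all test environments with $\mathbb E|Z_2|^2\le\Lambda\max_e\mathbb E_e|Z_2|^2$.*

These test environments include the flipped ones. The theorem follows from a statement about the whole trajectory. We say that SGD **follows the oracle** if, with probability at least $1-\epsilon$,

$$|\theta_t-(u^\circ(\eta t),0)|\le\epsilon\qquad\text{for all }t\text{ with }\epsilon\le\eta t\le\tau .$$

**Theorem 4.2 (General data and heads).** *Consider the CORAL penalty under Assumption 3.1. Let $\Lambda\ge2$ bound $d$, $k$, $|\mathcal Y|$, $\tau$, $|U_0|$, $\|C_{1,y}^{-1}\|$ and $\mathbb E_e[|X|^6\mid Y=y]$, and suppose that*

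$$\sum_y\Delta_y^2\succeq\Lambda^{-1}(I-P).\tag{4.2}$$

*Suppose also that, within distance $1+12|U_0|/\sqrt\epsilon$ of the oracle path,*

$$\|\nabla^2\mathcal R\|\le\Lambda,\qquad \mathbb E|s_t|^3\le\Lambda^3,\qquad \nabla^2\mathcal R_0\succeq-\alpha I$$

*for some $\alpha\ge0$. Then SGD follows the oracle for every $N$-admissible choice of parameters, where $N=(\Lambda e^{\alpha\tau}/\epsilon)^C$.*

Thus SGD inherits the performance of gradient flow on clean data. The bounds are polynomial when $\mathcal R_0$ is convex. Other smooth terms, such as a mean matching penalty of fixed weight, may be included in $\mathcal R$.

### 4.2 Matching after nonlinear layers

Call the statistics $F$ *sensitive at $u$* if the linear map

$$\mathcal A_u[D]=\frac12\,\mathbb E\sum_{i,j=1}^kD_{ij}\,\partial_i\partial_jF(UPX,Y,\phi)$$

is injective on symmetric matrices $D$. The derivatives are in the first argument of $F$.

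Sensitivity holds at **every** $u$ if $F$ includes the products $\sigma_i\sigma_j$ of the units of a softplus first hidden layer. Indeed, suppose $\mathcal A_u[D]=0$. Since $(\sigma^2)''>0$, the diagonal products give $D_{ii}=0$. Since $\sigma'>0$, the others then give $D_{ij}=0$. In particular, this covers softplus networks of any depth with first and second moments matched at every hidden layer.

**Theorem 4.3 (Deep matching).** *Under Assumption 3.1, let $Z_1$ have all moments and let $Z_2\mid Y=y\sim N(m_y,\Sigma_2^e)$, where $\Sigma_2^e\succ0$ and $\Sigma_2^1-\Sigma_2^2$ is invertible. Let $F$ and $\ell$ be smooth, with every derivative growing at most polynomially in the first argument, locally uniformly in $\phi$. Fix $u_0,\tau,\epsilon$, and suppose that $F$ is sensitive along the oracle path. Then there is $N$ such that SGD follows the oracle whenever its parameters are $N$-admissible and $|v_0|\le1/N$.*

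A first layer initialized at zero has $v_0=0$, so this condition needs no knowledge of $P$. Gaussian noise with shared class means and varying covariances is the setting of the Noised MNIST experiment of Chen et al.

The same argument applies to risk extrapolation (Krueger et al., 2021) in regression, even with hidden confounding.

**Corollary 4.4 (Risk extrapolation).** *Let $(X,Y)$ be a nondegenerate Gaussian vector in each of two environments, with $Y=w^{*\top}X+\varepsilon$. Suppose that $\mathbb E_e[X\varepsilon]$ and $\mathbb E_e\varepsilon^2$ do not depend on $e$, and that $\mathbb E_1XX^\top-\mathbb E_2XX^\top$ is invertible. Let $\mathcal R(w)$ be the average, and $g(w)$ the difference, of the two squared-error risks. For every $w_0$ and $\epsilon$ there is $N$ such that $N$-admissible SGD has $|w_{\lfloor1/\eta\rfloor}-w^*|\le\epsilon$ with probability at least $1-\epsilon$.*

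### 4.3 The objective still has linear environment complexity

Consider Assumption 3.2 with $S=I$, $\Sigma_1=I$, $|\mu_1|=1$, $\overline\Sigma{}_2^e=0$ and a common spurious mean $\mu_2$. Write $C_e$ for the covariance given either label. In the logistic model, the population CORAL objective is

$$\mathcal R(U)+\frac\lambda2\sum_{e=1}^{E-1}|U(C_e-C_{e+1})U^\top|^2.\tag{4.3}$$

A mean matching term would vanish identically here.

**Theorem 4.5 (CORAL lower bound).** *Suppose $2\le E\le cd_s$, $0<\omega\le1$ and $|\mu_2|\ge Cd_s/\sqrt\omega$. With probability at least $1-Ce^{-cd_s}$, the following holds for every $\lambda\ge0$ and every width $k$. Each point at which (4.3) has zero gradient and positive semidefinite Hessian has average 0-1 error above $0.99$ on the flipped environments.*

Full-batch gradient descent with small steps and a random start almost surely converges to no other kind of point (Panageas and Piliouras, 2017).

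Now take $E=2$ in the same instance. The function $\mathcal R_0$ is strongly convex, and by rotational symmetry its minimizer predicts $\operatorname{sgn}(\mu_1^\top Z_1)$. By Theorem 4.2, SGD reaches test error arbitrarily close to $\Phi(-1)\approx0.16$, on an objective whose local minimizers all have test error above $0.99$.

## 5 Proof sketch for the upper bounds

Write

$$h=\eta\lambda,\qquad\kappa=\eta\lambda^2/B,\qquad\text{so that}\quad h^2/B=\eta\kappa .$$

We begin with a heuristic. Take one feature $w$ and $g=w^\top\Delta w$, where $\Delta$ has eigenvalues $\delta_i$. Up to smaller terms, a penalty step multiplies the $i$-th eigencoordinate by $1-x_t\delta_i$, where $x_t=2h(g+\text{noise})$. Hence

$$\log|w_{i,T}|-\log|w_{i,0}|\approx-\delta_i\sum_tx_t-\frac{\delta_i^2}2\sum_tx_t^2 .$$

Gradient flow has only the first term, which trades positive eigendirections against negative ones until $g=0$. The second term shrinks every coordinate with $\delta_i\ne0$. It has order $\kappa$ over $1/\eta$ steps, so it overcomes the supervised gradient when $\kappa\gg1$. The noise that reaches $\ker\Delta$ is a product of two estimation errors, with accumulated variance of order $\kappa/B$. This explains the window $1\ll\kappa\ll B$ in (4.1).

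For wider or nonlinear featurizers the updates do not commute, and we use a potential function instead. Let $J$ be the Jacobian of $g$, and measure the leading noise by

$$\Xi(\theta)=\mathbb E\,|J^\top(\gamma-g)|^2 .$$

All our upper bounds are instances of the following theorem.

**Theorem 5.1.** *Let $\Lambda\ge2$, $\tau\le\Lambda$, $\Lambda^{-1}\le\rho\le\Lambda$, $0\le b\le\Lambda$ and $\alpha\ge0$. Suppose that the following hold on the set $\Omega$ of points within distance $\rho$ of the oracle path.*

- **(A0)** *The function $g$, its derivatives through order four, and $\nabla^2\mathcal R$ have norm at most $\Lambda$. The variables $|\gamma|$, $|\nabla\gamma|$ and $|s_t|$ have $L^3$ norm at most $\Lambda$, and $\mathbb E\nabla\gamma=J$. Also $\nabla^2\mathcal R_0\succeq-\alpha I$.*
- **(A1)** $|g|\le\Lambda|v|^2$ *and* $|(\partial_vg)v-2g|\le|g|/10$.
- **(A2)** $\|\partial_ug\|\le b|g|$.
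- **(A3)** $\Xi\ge|v|^6/\Lambda$.

*Let $N=(\Lambda e^{\alpha\tau}/\epsilon)^C$. If $|v_0|^2\le\epsilon\rho^2/128$ and $b|v_0|^2\le1/N$, then SGD follows the oracle for every $N$-admissible choice of parameters.*

Condition (A1) says that $g$ is nearly homogeneous of degree two in the spurious weights. The obvious potential $|v|^2$ is convex, so noise increases it. We therefore subtract a correction that vanishes on the matched cone:

$$\Psi=|v|^2-\tfrac32\,g^\top(JJ^\top+\nu I)^{-1}g,\qquad\nu=\big(B^{-3}+\Lambda^{12}|g|^2\big)^{1/3}.\tag{5.1}$$

The coefficient $3/2$ exceeds $1$, which makes $\Psi$ concave along the leading noise, up to small errors. It is below $2$, the degree of homogeneity, which keeps $\Psi$ decreasing under the mean penalty step. The regularizer $\nu$ preserves both properties where $J$ loses rank. Complete proofs are in the appendix.

## 6 Conclusion

End-to-end feature matching can generalize from two environments even when its objective requires linearly many. Environment complexity therefore depends on the training dynamics, and lower bounds for minimizers need not apply to SGD.

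The results have limits. The mixing is linear, and we prove the effect only for large penalty weights and small steps, without optimizing the exponents. Theorem 4.3 has no explicit rate. We also require unbiased gradients: squaring a single batch estimate, as many CORAL implementations do, adds a bias of order $\lambda/B$ that our analysis does not cover. We report no experiments, and the size of the effect at practical hyperparameters remains to be measured.

## A Appendix

### A.1 The potential function

Assume the hypotheses of Theorem 5.1. Admissibility gives $B\ge N^2\ge\Lambda$. In this subsection, $K$ denotes quantities bounded by $B^{O(1)}$, with an absolute exponent that does not depend on $C_0$. Put

$$H=JJ^\top,\qquad A=I-\tfrac32J^\top(H+B^{-1}I)^{-1}J .$$

Then $\|A\|\le1$. Since $x^2/(x+B^{-1})\ge x-B^{-1}$ for $x\ge0$, every vector $\xi$ satisfies

$$(J^\top\xi)^\top A\,(J^\top\xi)\le-\tfrac12|J^\top\xi|^2+\tfrac3{2B}|\xi|^2.\tag{A.1}$$

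**Lemma A.1.** *On $\Omega$, the function (5.1) satisfies:*

1. $\frac12|v|^2\le\Psi\le|v|^2$.
2. $\langle\nabla\Psi,J^\top g\rangle\ge\frac12|g|^2$.
3. $|\nabla\Psi-(0,2v)|\le K|g|$ *and* $\frac12\nabla^2\Psi\preceq A+K|g|I$. *The derivatives of $\Psi$ through order three are bounded by $K$.*

*Proof.* Let $\Gamma=(H+\nu I)^{-1}$ and $Q=g^\top\Gamma g$.

(1) We have $\nu\ge\Lambda^4|g|^{2/3}$, $|g|\le\Lambda$ and $|g|\le\Lambda|v|^2$. Hence

$$0\le Q\le\Lambda^{-4}|g|^{4/3}\le\Lambda^{-8/3}|v|^2\le|v|^2/4 .$$

(2) Let a dot denote the derivative in the direction $J^\top g$, and put $z=\Gamma g$. Then $\dot g=Hg$, so $\dot\nu\ge0$, and

$$\dot Q=2z^\top Hg-2\langle J^\top z,\dot J^\top z\rangle-\dot\nu|z|^2 .$$

The first term is at most $2|g|^2$. For the second, use

$$|J^\top z|\le\frac{|g|}{2\sqrt\nu},\qquad|z|\le\frac{|g|}\nu,\qquad\|\dot J\|\le\Lambda^2|g|,\qquad\nu^{3/2}\ge\Lambda^6|g| .$$

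These bound it by $\Lambda^2|g|^3\nu^{-3/2}\le|g|^2/16$. Thus $\dot Q\le\frac{33}{16}|g|^2$. By (A1), the derivative of $|v|^2$ is $2\langle(\partial_vg)v,g\rangle\ge3.8|g|^2$. The claim follows because $3.8-\frac{99}{32}>\frac12$.

(3) Since $\nu\ge1/B$, the derivatives of $\nu$ and $\Gamma$ through order three are bounded by $K$, and so are those of $\Psi$. Every term of $\nabla Q$ contains an undifferentiated factor $g$. The same holds for every term of $\nabla^2Q$ except $2J^\top\Gamma J$. Finally, $\|\Gamma-(H+B^{-1}I)^{-1}\|\le K|g|$ and $\frac12\nabla^2|v|^2\preceq I$. ∎

Extend $\Psi$ by setting $\Psi=|v|^2$ outside $\Omega$, so that part 1 holds everywhere.

**Lemma A.2 (One step).** *Let $C_0$ be a sufficiently large absolute constant. If $\theta$ is within $\rho/2$ of the oracle path, the next iterate $\theta^+$ satisfies*

$$\mathbb E\Psi(\theta^+)\le\Psi(\theta)-\frac h4|g|^2-\frac{\eta\kappa}{8\Lambda}|v|^6+\eta\epsilon_0,\qquad\epsilon_0=4\Lambda^2\kappa^{-1/5}+\frac{3\Lambda^4\kappa}B .$$

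*Proof.* The increment is $\delta=-\eta s-hp$, where $s$ is the supervised gradient and $p=\frac12\nabla\langle\hat g,\hat g'\rangle$. Let $\xi=\hat g-g$ and $\zeta=\nabla\hat g-J$. Define $\xi',\zeta'$ likewise, and let bars denote averages over the two batches. Then

$$p=p_1+p_2+p_3,\qquad p_1=J^\top\bar\xi,\quad p_2=\tfrac12(\zeta^\top\xi'+\zeta'^\top\xi),\quad p_3=(J+\bar\zeta)^\top g .$$

Independence and (A0) give $\mathbb Ep=J^\top g$, $\mathbb E|p|^3\le\Lambda^6$, and

$$\mathbb E|p_1|^2=\frac{\Xi}{2B},\qquad\mathbb E|\bar\xi|^2\le\frac{\Lambda^2}{2B},\qquad\mathbb E|p_2|^2\le\frac{\Lambda^4}{B^2},\qquad\mathbb E|p_3|^2\le\Lambda^2|g|^2.\tag{A.2}$$

Moreover $\mathbb E[p_1p_2^\top]=0$, because in each term one of the two batches contributes a single centered factor. With (A.1), this yields

$$\mathbb E\,p^\top Ap\le-\frac\Xi{4B}+\frac{2\Lambda^4}{B^2}+K|g| .$$

Next, for every $\delta$,

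$$\Psi(\theta+\delta)\le\Psi(\theta)+\langle\nabla\Psi,\delta\rangle+\tfrac12\delta^\top\nabla^2\Psi\,\delta+K|\delta|^3 .$$

For $|\delta|\le\rho/2$, this is Taylor's theorem. For $|\delta|>\rho/2\ge1/(2\Lambda)$, both $\Psi(\theta+\delta)\le(\Lambda+|\delta|)^2$ and the Taylor polynomial are at most $K|\delta|^3$ in absolute value.

Since $\eta=h^2/(\kappa B)\le h^2$, we have $\mathbb E|\delta|^3\le Kh^3$ and $\mathbb E\,\delta^\top A\delta\le h^2\,\mathbb E\,p^\top Ap+Kh^3$. Lemma A.1 now gives

$$\mathbb E\Psi(\theta^+)-\Psi(\theta)\le-\frac h2|g|^2+2\eta\Lambda|v|-\frac{h^2\Xi}{4B}+\frac{2\Lambda^4h^2}{B^2}+Kh^2|g|+Kh^3 .$$

Use $Kh^2|g|\le\frac h4|g|^2+K^2h^3$, and fix $C_0$ so that $(K+K^2)h\le B^{-2}$. By (A3) and $h^2/B=\eta\kappa$, the right side is at most

$$-\frac h4|g|^2+\eta\Big(2\Lambda|v|-\frac\kappa{4\Lambda}|v|^6+\frac{3\Lambda^4\kappa}B\Big).$$

Finally, for $x\ge0$ the quantity $2\Lambda x-\kappa x^6/(8\Lambda)$ is positive only if $x^5<16\Lambda^2/\kappa$. It is therefore at most $4\Lambda^2\kappa^{-1/5}$. ∎

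### A.2 Proof of Theorem 5.1

Call a quantity *negligible* if it is at most $(\Lambda e^{\alpha\tau}/\epsilon)^{C'}N^{-c'}$, for positive absolute constants $C',c'$ that do not depend on the exponent $C$ defining $N$. Taking $C$ large makes it smaller than any prescribed power of $\epsilon/(\Lambda e^{\alpha\tau})$. By (4.1), the quantities $\eta$, $h$, $1/\kappa$, $\kappa/B$ and $\epsilon_0$ are negligible.

Let $T=\lfloor\tau/\eta\rfloor$. Let $T'$ be the smaller of $T$ and the first time $t$ at which

$$|v_t|>\rho/4\qquad\text{or}\qquad|u_t-u^\circ(\eta t)|>\rho/4 .$$

Lemma A.2 applies at all $t<T'$. Write $g_t=g(\theta_t)$ and $D_0=|v_0|^2+\tau\epsilon_0$.

**Step 1: The spurious weights stay bounded and are small on average.** The process

$$M_t=\Psi(\theta_{t\wedge T'})+(T-t)\eta\epsilon_0$$

is a nonnegative supermartingale with $M_0\le D_0$. Hence

$$\Pr(|v_{T'}|>\rho/4)\le32D_0/\rho^2\le\epsilon/2.\tag{A.3}$$

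Summing Lemma A.2 gives

$$h\,\mathbb E\sum_{t<T'}|g_t|^2\le4D_0,\qquad\eta\,\mathbb E\sum_{t<T'}|v_t|^6\le\frac{8\Lambda D_0}\kappa.\tag{A.4}$$

By Hölder's inequality, $\eta\,\mathbb E\sum_{t<T'}|v_t|\le\tau^{5/6}(8\Lambda D_0/\kappa)^{1/6}$, which is negligible.

**Step 2: The other weights follow the oracle.** Define $e_t$ by

$$u_{t+1}=u_t-\eta\nabla\mathcal R_0(u_t)+e_t .$$

For $t<T'$, conditions (A0) and (A2) bound the norm of the conditional mean of $e_t$ by $\eta\Lambda|v_t|+hb|g_t|^2$. By (A2) and (A.2), the $u$-component of $p$ has $L^2$ norm at most $2\Lambda^2(|g_t|+1/B)$. So the conditional variance of $e_t$ is at most

$$2\eta^2\Lambda^2+16\Lambda^4h^2(|g_t|^2+B^{-2}).$$

Summed over $t<T'$, both bounds have negligible expectation. This follows from Step 1, from $b|v_0|^2\le1/N$, and from $Th^2/B^2\le\tau\kappa/B$. By Doob's $L^2$ inequality,

$$\mathcal E=\max_{t\le T'}\Big|\sum_{j<t}e_j\Big|$$

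has negligible expectation.

Put $\tilde u_t=u_t-\sum_{j<t}e_j$, so that $\tilde u_{t+1}=\tilde u_t-\eta\nabla\mathcal R_0(u_t)$. Suppose $\mathcal E\le\rho/4$ and $t<T'$. Then $u_t$ and $\tilde u_t$ lie in the ball of radius $\rho/2$ about $u^\circ(\eta t)$. On that ball, the map $u\mapsto u-\eta\nabla\mathcal R_0(u)$ is $(1+\eta\alpha)$-Lipschitz. One Euler step from $u^\circ(\eta t)$ differs from the flow by at most $\eta^2\Lambda^2$. Thus $d_t=|\tilde u_t-u^\circ(\eta t)|$ satisfies

$$d_0=0,\qquad d_{t+1}\le(1+\eta\alpha)d_t+\eta\Lambda\mathcal E+\eta^2\Lambda^2 .$$

Consequently,

$$\max_{t\le T'}|u_t-u^\circ(\eta t)|\le\mathcal E+\tau e^{\alpha\tau}(\Lambda\mathcal E+\eta\Lambda^2).$$

By Markov's inequality, the right side is at most $\min(\epsilon/2,\rho/4)$ with probability at least $1-\epsilon/4$. If this holds and the event in (A.3) does not, then $T'=T$.

**Step 3: The spurious weights remain small.** Average the last bound of Step 1 over $t<\lfloor\epsilon/\eta\rfloor$. This gives a deterministic $t_0<\lfloor\epsilon/\eta\rfloor$ for which $\mathbb E[|v_{t_0}|\mathbf 1_{t_0<T'}]$ is negligible. Since $|v_{t_0}|\le\Lambda$ when $t_0<T'$, the expectation $\mathbb E[M_{t_0}\mathbf 1_{t_0<T'}]$ is also negligible. The maximal inequality for nonnegative supermartingales gives

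$$\Pr\Big(t_0<T',\ \max_{t_0\le t\le T'}|v_t|>\epsilon/2\Big)\le8\epsilon^{-2}\,\mathbb E[M_{t_0}\mathbf 1_{t_0<T'}]\le\epsilon/4 .$$

The three failure probabilities sum to at most $\epsilon$. Outside these events, $|u_t-u^\circ(\eta t)|$ and $|v_t|$ are both at most $\epsilon/2$ for $\epsilon/\eta\le t\le T$. ∎

### A.3 Proofs of Theorems 4.2 and 4.1

*Proof of Theorem 4.2.* We apply Theorem 5.1 with $\rho=1+12|U_0|/\sqrt\epsilon$, with $b=0$, and with $\Lambda$ replaced by a fixed power of $\Lambda/\epsilon$. Both conditions on $v_0$ then hold.

The oracle path has length at most $\Lambda\tau$, so $|U|$ is polynomially bounded on $\Omega$. Together with the sixth moment bound, this gives (A0). Since $g=(V\Delta_yV^\top)_y$ is a homogeneous quadratic in $V$ alone, (A1) and (A2) hold.

For (A3), let $X,X'$ be independent copies with covariance $\Sigma$, which we may take to be centered. For vectors $f,f'$, write

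$$\tfrac12f^\top(X-X')(X-X')^\top f'=\tfrac12f^\top(XX^\top+X'X'^\top)f'-\tfrac12f^\top(XX'^\top+X'X^\top)f' .$$

The two terms on the right are uncorrelated. The second has variance

$$\tfrac12\big[(f^\top\Sigma f)(f'^\top\Sigma f')+(f^\top\Sigma f')^2\big].$$

For $\Sigma=C_{1,y}$, the left side therefore has variance at least $|f|^2|f'|^2/(2\Lambda^2)$.

For symmetric matrices $\xi_y$, we have $J^\top\xi=2\sum_y\xi_yU\Delta_y$. The samples from different classes and environments are independent. Apply the variance bound with $f$ a row of $U$ and $f'$ a column of $U^\top U\Delta_y$, and then use (4.2):

$$\Xi\ge\frac2{\Lambda^2}|U|^2\sum_y|U^\top U\Delta_y|^2\ge\frac2{\Lambda^3}|U|^2\,|U^\top U(I-P)|^2\ge\frac2{\Lambda^3}|V|^2|V^\top V|^2\ge\frac{2|V|^6}{k\Lambda^3}.$$

This proves (A3). ∎

**Lemma A.3.** *Under Assumption 3.2, let $n=d_s$ and $0<\beta<1$. With probability at least $1-4\beta$, we have $\sigma_{\min}(G_1)\ge\beta n^{-3/2}$, $\max_{e\le2}|G_e|^2\le n^2/\beta$, and $\sigma_{\min}(\Sigma_2^1-\Sigma_2^2)\ge\beta^4n^{-6}$.*

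*Proof.* The distance from a row of $G_1$ to the span of the other rows is distributed as $|N(0,1)|$. All these distances exceed $\beta/n$ with probability at least $1-\beta$, and $\sigma_{\min}(G_1)$ is at least their minimum divided by $\sqrt n$. The bounds on $|G_e|^2$ follow from Markov's inequality.

Write $G_1G_1^\top=xW$, where $x=|G_1|^2\sim\chi^2_{n^2}$ is independent of $W$ and has density at most $1/2$. The preceding events imply $W\succeq\beta^3n^{-5}I$. Condition on $G_2$ and on any $W$ with this property. Each ordered eigenvalue of $\Sigma_2^1-\Sigma_2^2$ increases in $x$ at rate at least $\beta^3n^{-5}$. It therefore lies within $\beta^4n^{-6}$ of zero only for $x$ in an interval of length at most $2\beta/n$. A union bound over the $n$ eigenvalues finishes the proof. ∎

*Proof of Theorem 4.1.* Condition on the event of Lemma A.3 with $\beta=\epsilon/8$. For polynomially bounded $\tau$, the hypotheses of Theorem 4.2 then hold with $\alpha=0$ and with $\Lambda$ replaced by a power of $\Lambda/\epsilon$. Apply that theorem with an accuracy $\epsilon'\le\epsilon/2$, and let $T=\lfloor\tau/\eta\rfloor$.

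The log-odds of $Y$ given $Z_1$ are $f^*=2\mu_1^\top\Sigma_1^{-1}Z_1=w^{*\top}X$, where $Pw^*=w^*$. Let $f=a^\top U_TX$, and let $f^\circ$ be the oracle's score at time $\eta T\ge\tau/2$. By convexity, gradient flow satisfies

$$\mathcal R_0(u^\circ(\eta T))-\mathcal R_0(aw^{*\top})\le|U_0P-aw^{*\top}|^2/\tau .$$

Let $\pi(x)=1/(1+e^{-x})$. The left side is the expected Kullback–Leibler divergence between Bernoulli laws with parameters $\pi(f^*)$ and $\pi(f^\circ)$. It depends only on the law of $Z_1$. By Pinsker's inequality, every test environment satisfies

$$\mathbb E|\pi(f)-\pi(f^*)|\le\frac{|U_0P-aw^{*\top}|}{\sqrt{2\tau}}+\epsilon'\,\mathbb E|X|=:\epsilon_1 .$$

For $0<x\le1$, we have $\pi(x)-\frac12\ge x/5$. Given $Y$, the variable $f^*$ is Gaussian with variance $4\mu_1^\top\Sigma_1^{-1}\mu_1\ge4\Lambda^{-3}$. Hence

$$\Pr(\operatorname{sgn}f\ne\operatorname{sgn}f^*)\le\Pr(|f^*|\le x)+5\epsilon_1/x\le\Lambda^{3/2}x+5\epsilon_1/x .$$

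Take $x=\epsilon/(2\Lambda^{3/2})$. In the permitted test environments, $\mathbb E|X|$ is polynomially bounded. Taking $\tau$ and $1/\epsilon'$ to be large enough powers of $\Lambda/\epsilon$ makes the right side at most $\epsilon$ in all of them. ∎

### A.4 Proofs of Theorem 4.3 and Corollary 4.4

In this subsection, constants may depend on the problem instance.

*Proof of Theorem 4.3.* We verify the hypotheses of Theorem 5.1 for small $\rho$ and large $\Lambda$. Condition (A0) follows from smoothness and compactness.

Let $\Delta=S_2(\Sigma_2^1-\Sigma_2^2)S_2^\top$ and $D=V\Delta V^\top=U\Delta U^\top$. Let $X^{(s)}$ be the input when the spurious covariance is $s\Sigma_2^1+(1-s)\Sigma_2^2$. Differentiating the Gaussian density in $s$ and integrating by parts gives

$$g(\theta)=\mathcal A_\theta[D],\qquad\mathcal A_\theta[D']=\frac12\int_0^1\mathbb E\sum_{i,j}D'_{ij}\,\partial_i\partial_jF(UX^{(s)},Y,\phi)\,ds .$$

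The operator $\mathcal A_\theta$ is smooth in $\theta$ and equals $\mathcal A_u$ at $v=0$. For small $\rho$, it is uniformly injective on $\Omega$. Thus $c|D|\le|g|\le C|V|^2$. Moreover,

$$(\partial_vg)v-2g=\big((\partial_v\mathcal A_\theta)v\big)[D],\qquad\partial_ug=(\partial_u\mathcal A_\theta)[D].$$

These are $O(\rho|g|)$ and $O(|g|)$ respectively, which proves (A1) and (A2).

For (A3), put $\Sigma=S_2\Sigma_2^1S_2^\top$ and $m=\mathcal A_u[V\Sigma V^\top]$. Since $\Sigma\succeq c(I-P)$, we have $c|V|^2\le|m|\le C|V|^2$. Consider the spurious direction $W=V\Sigma\Delta^\dagger$, where $\dagger$ denotes the pseudoinverse. Since $\Delta^\dagger\Delta=I-P$, the derivative of $D$ along $W$ is $2V\Sigma V^\top$. Therefore

$$JW=2m+O(|V|^3).$$

In environment 1, write $Z_2=m_Y+(\Sigma_2^1)^{1/2}Z'$ with $Z'$ standard Gaussian, and let $\chi=|Z'|^2-d_s$. Integrating by parts twice gives

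$$\mathbb E_1[F\chi]=\mathbb E_1\sum_{i,j}(V\Sigma V^\top)_{ij}\,\partial_i\partial_jF=2m+O(|V|^3).$$

For small $\rho$, it follows that $\operatorname{Cov}_1(\langle JW,F\rangle,\chi)\ge c|V|^4$. Since $\operatorname{Var}\chi=2d_s$, the Cauchy–Schwarz inequality gives

$$|W|^2\,\Xi\ge\operatorname{Var}\langle JW,\gamma\rangle\ge\operatorname{Var}_1\langle JW,F\rangle\ge c|V|^8 .$$

As $|W|\le C|V|$, this proves (A3). After enlarging $N$, the bound $|v_0|\le1/N$ implies both conditions on $v_0$. ∎

*Proof of Corollary 4.4.* Take $v=w-w^*$, with no $u$-coordinates. Let $\Delta=\mathbb E_1XX^\top-\mathbb E_2XX^\top$. Expanding the two risks gives $g=v^\top\Delta v$, so (A1) and (A2) hold with $b=0$. By Gaussianity, $\operatorname{Var}\gamma\ge2\operatorname{Var}_1(Y\mid X)^2>0$ for all $w$. Thus

$$\Xi=4|\Delta v|^2\operatorname{Var}\gamma\ge c|v|^2 .$$

Conditions (A0) and (A3) therefore hold on every ball. Apply Theorem 5.1 with $\tau=1$ and $\rho$ large. ∎

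### A.5 Proof of Theorem 4.5

Put $n=d_s$. For $x\in\mathbb R^E$ with $\sum_ex_e=0$, let $M(x)=\sum_ex_eG_eG_e^\top$.

**Lemma A.4.** *There is $c_0>0$ such that, for $2\le E\le c_0n$, the following holds with probability at least $1-Ce^{-cn}$. Every $G_e$ has $\|G_e\|^2\le9n$. For every unit vector $x$ with zero sum, $\|M(x)\|\le Cn$, and $M(x)$ has at least $2c_0n$ eigenvalues that are at most $-c_0n$.*

*Proof.* We use two standard bounds (Vershynin, 2012, Corollary 5.35 and Proposition 5.16).

- The singular values of an $m\times n$ standard Gaussian matrix, $m\le n$, lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.
- For independent standard normals $z_i$, we have $\Pr(|\sum_ia_i(z_i^2-1)|>t)\le2\exp(-c\min\{t^2/|a|^2,\ t/\max_i|a_i|\})$.

Each event below holds with probability at least $1-Ce^{-cn}$ whenever $E\le n$. The first bound gives $\|G_e\|^2\le9n$ for all $e$.

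*Operator norm.* For fixed unit vectors $x$ and $z$, the form $z^\top M(x)z$ is a sum as in the second bound, with $|a|^2=n$ and $\max_i|a_i|\le1$. A union bound over $1/4$-nets, with at most $9^{n+E}$ pairs, gives $\|M(x)\|\le C_1n$ for all unit $x$.

*Trace.* The second bound gives $\big||G_e|^2-n^2\big|\le n^{3/2}$ for all $e$. Hence $|\operatorname{tr}M(x)|\le\sqrt E\,n^{3/2}\le\sqrt{c_0}\,n^2$.

*Frobenius norm.* Let $G_e'$ consist of the first $m=\lfloor n/4\rfloor$ rows of $G_e$, and $G_e''$ of the rest. The first bound gives $G_e'G_e'^\top\succeq\frac n{16}I$ for all $e$. Given the $G_e'$, the block $\sum_ex_eG_e'G_e''^\top$ of $M(x)$ has independent centered Gaussian columns, with covariance at least $\frac n{16}I$. So $|M(x)|^2$ stochastically dominates $\frac n{16}\chi^2_{m(n-m)}$. For fixed $x$, it follows that $|M(x)|\ge2c_1n^{3/2}$ except with probability $2e^{-cn^2}$. The map $x\mapsto|M(x)|$ is $C_1n^{3/2}$-Lipschitz. A net of size $e^{O(n)}$ therefore gives $|M(x)|\ge c_1n^{3/2}$ for all unit $x$.

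The absolute values of the eigenvalues of $M(x)$ sum to at least $|M(x)|^2/\|M(x)\|\ge4c_2n^2$, where $c_2=c_1^2/(4C_1)$. If $\sqrt{c_0}\le2c_2$, the negative eigenvalues sum to at most $-c_2n^2$. At least $c_2n/(2C_1)$ of them must then be at most $-c_2n/2$. Choosing $c_0$ small finishes the proof. ∎

*Proof of Theorem 4.5.* Work on the event of Lemma A.4, and let $U$ be a second-order stationary point of (4.3). Write $\Delta_e=C_e-C_{e+1}$, $D_e=U\Delta_eU^\top$ and $w=U^\top a$. Let $L(w)$ be the average logistic loss.

**Reduction to one feature.** Stationarity says that

$$a\nabla L(w)^\top+\omega U+2\lambda\sum_eD_eU\Delta_e=0 .$$

For $a'\perp a$, multiply on the left by $a'^\top$ and on the right by $U^\top a'$. This gives

$$\omega|U^\top a'|^2+2\lambda\sum_e|D_ea'|^2=0,$$

so $U=aw^\top$. Restricting the objective to matrices of this form yields

$$\nabla L+\omega w+Mw=0,\qquad\nabla^2L+\omega I+M+4\lambda\sum_e\Delta_eww^\top\Delta_e\succeq0,\tag{A.5}$$

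where $M=2\lambda\sum_e(w^\top\Delta_ew)\Delta_e$. This matrix equals $0\oplus M(x)$ for some $x$ with zero sum.

**The multiplier is bounded.** Put $l(t)=\log(1+e^{-t})$ and $\mu=(\mu_1,\mu_2)$. In environment $e$, we have $YX\sim N(\mu,C_e)$. Since $w^\top Mw\ge0$ and $-t\,l'(t)\le1$, the first equation in (A.5) gives $\omega|w|^2\le1$.

By Lemma A.4, $z^\top Mz\le-c_0n|x|\,|z|^2$ on a subspace of dimension greater than $E$. Choose a unit vector $z$ in this subspace orthogonal to $\mu$ and to the $E-1$ vectors $\Delta_ew$. Since $l''\le1/4$, we have $z^\top\nabla^2L\,z\le9n/4$. The second part of (A.5) now gives

$$c_0n|x|\le9n/4+1 .$$

Thus $\|M\|\le Cn$, whatever the value of $\lambda$.

**The training error is small.** Gaussian integration by parts gives

$$\nabla L=-\beta\mu+\frac1E\sum_e\mathbb E_e[l''(Yw^\top X)]\,C_ew,\qquad\beta=\frac1E\sum_e\mathbb E_e|l'(Yw^\top X)| .$$

By (A.5), $\beta|\mu_2|\le Cn|w|\le Cn/\sqrt\omega$. If the constant in the hypothesis on $\mu_2$ is large enough, then $2\beta\le\Phi(-5)/200$. In particular $w\ne0$. Since $|l'|\ge1/2$ on $(-\infty,0]$, the average training error is at most $2\beta$. So at least $99.5\%$ of the environments have training error at most $\Phi(-5)$.

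**The test error is large.** Fix such an environment. Write $w=(w_1,w_2)$ and $\varsigma^2=w^\top C_ew$. Then

$$w_1^\top\mu_1+w_2^\top\mu_2\ge5\varsigma,\qquad|w_1^\top\mu_1|\le|w_1|\le\varsigma .$$

The error in the corresponding flipped environment is

$$\Phi\big((w_2^\top\mu_2-w_1^\top\mu_1)/\varsigma\big)\ge\Phi(3).$$

The average test error is therefore at least $0.995\,\Phi(3)>0.99$. ∎
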